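# Proper and Improper $\mathcal H$-Consistency in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when minimizing a surrogate regression loss achieves the best-in-class squared error for every distribution, with no minimizability gap. The answer depends on whether training and comparison use the same hypothesis set.

If they do, even approximate consistency fails. For every non-quadratic analytic Bregman loss there is a constant $\epsilon_0>0$ such that, on every learnable set containing the decision stumps, some distribution admits no hypothesis that is $\epsilon_0$-optimal for both losses. The set need not be convex, and $\epsilon_0$ does not depend on it. For losses with strictly monotone curvature we prove a dimension-free characterization: a set containing the constants is nearly consistent if and only if it is nearly an isotonic class.

If training may use a larger set, the obstruction disappears. For every smooth, strongly convex Bregman loss, every hypothesis set has an enlargement that satisfies a gap-free linear bound with the optimal constant, and its Rademacher complexity is larger only by a constant factor. For the Huber, $\ell_p$ ($p\ne2$) and $\epsilon$-insensitive losses, no learnable enlargement helps, even for symmetric distributions.

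## 1 Introduction

A regression model is often trained with one loss and judged by another. The Huber loss is chosen for robustness, the $\epsilon$-insensitive loss for sparsity, and the Poisson or cross-entropy loss to suit the type of label, while the reported figure is the squared error. Does minimizing such a surrogate $L$ over a hypothesis set $\mathcal H$ give the best squared error available in $\mathcal H$?

Mao, Mohri and Zhong (2024) formalized this question as the search for an *$\mathcal H$-consistency bound*
$$\mathcal E_{\ell_2}(h)-\mathcal E^*_{\ell_2}(\mathcal H)\le\Gamma\big(\mathcal E_L(h)-\mathcal E^*_L(\mathcal H)\big),\qquad h\in\mathcal H.\tag{1}$$
They obtained bounds of this form for symmetric distributions whose regression function lies in $\mathcal H$. Otherwise, a *minimizability gap* is added to each estimation error. In their setting, estimation error plus gap equals the excess over the Bayes error. The resulting bounds therefore do not show that a surrogate minimizer is best in a misspecified class.

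One might hope that the gap is an artifact of the analysis, or that (1) becomes nearly true for large models. We show that neither is so, and that a different gap-free guarantee is available. Call (1) a *proper* bound. Call a bound *improper* if $L$ is minimized over a set $\mathcal F\supseteq\mathcal H$, fixed before the distribution, while the squared error is still compared with $\mathcal H$. For learnable sets containing the decision stumps, our results are as follows.

| Surrogate | Proper bound | Improper bound with learnable $\mathcal F$ |
|---|---|---|
| Huber, $\ell_p$ ($p\ne2$), $\epsilon$-insensitive | fails by a constant (Theorem 3) | fails by a constant (Theorem 3) |
| Non-quadratic analytic Bregman (Poisson, gamma, cross-entropy) | fails by a constant (Theorem 7) | always available (Theorem 1) |

The constants depend only on the loss. Our main tool, Theorem 4, shows that approximate consistency forces a hypothesis set to be expressive. If the set can order each pair of points as a function $f$ does, then it must approximate $f$ under every marginal, on domains of any size. Section 3 treats improper bounds and Section 4 proper ones. Proofs are in the appendices.

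**Previous work.** $\mathcal H$-consistency was studied under realizability by Long and Servedio (2013). Bounds with minimizability gaps are due to Awasthi et al. (2022); see Zhong (2025) for their later development.

Savage (1971) identified the Bregman losses as those that elicit the mean. Isotonic regression minimizes all of them at once (Barlow et al., 1972; Jordan et al., 2019). Examples show that this fails for parametric models (Patton, 2020) and for unimodal regression (Jordan et al., 2019). Nguyen et al. (2009) characterized the classification losses that rank all quantizers alike. We know of no earlier lower bound that is uniform over hypothesis sets, or of a description of the approximately consistent sets.

The closest positive result is that of Błasiok et al. (2023). Building on Hébert-Johnson et al. (2018), they show that loss minimizers over neural networks are approximately multicalibrated, either for all but a few distribution-dependent sizes or after adding a size penalty. We borrow their observation that a minimizer cannot be improved by an update that stays in the class. Our update is a contraction, so one fixed class of bounded complexity is exactly closed under it. Bateni et al. (2026) use closure under nonexpansive maps to obtain single-index models that compete with linear scores for many losses at once. Theorem 1 allows any comparison class.

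## 2 Preliminaries

**Bounded regression.** Labels and predictions lie in a bounded interval, rescaled to $[0,1]$. For a loss $\Lambda$, write $\mathcal E_\Lambda(h)=\mathbb E[\Lambda(h(x),y)]$, $\mathcal E^*_\Lambda(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_\Lambda(h)$ and $\mathrm{Reg}_\Lambda(h)=\mathcal E_\Lambda(h)-\mathcal E^*_\Lambda(\mathcal H)$. The target is $\ell_2(t,y)=(t-y)^2$. If $\mathcal H$ contains the constants, its minimizability gap is $\mathcal M_{\ell_2}(\mathcal H)=\inf_{h\in\mathcal H}\mathbb E(h(x)-\mathbb E[y\mid x])^2$.

**Bregman losses.** A *regular Bregman loss* has the form
$$L(t,y)=\phi(y)-\phi(t)-\phi'(t)(y-t),$$
where the *curvature* $a=\phi''$ is continuous and positive on $[0,1]$. Thus $\partial_tL(t,y)=a(t)(t-y)$. Put $\theta=\phi'$, $a_-=\min a$ and $a_+=\max a$. The squared loss has constant curvature. On compact subintervals of their open domains, the Poisson and gamma deviances have strictly monotone curvature, and the cross-entropy has U-shaped curvature.

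**Complexity.** For $S=(x_1,\dots,x_n)$ and independent random signs $\sigma_i$, let $\mathfrak R_S(\mathcal H)=\mathbb E\sup_{h}\frac1n\sum_i\sigma_ih(x_i)$. Let $\mathfrak R_n(\mathcal H)$ be its mean over an i.i.d. sample. This quantity is unchanged by convex hulls. By the contraction lemma, applying a $K$-Lipschitz map to each coordinate multiplies it by at most $K$ (Mohri et al., 2018). We call $\mathcal H$ *learnable* if $\sup_{|S|=n}\mathfrak R_S(\mathcal H)\to0$.

**Consistency defect.** Let $(P,\mu)$ denote the distribution with finitely supported marginal $P$ and label $y=\mu(x)$. Such distributions are symmetric in the sense of Mao et al. (2024). For a closed interval $J\subseteq[0,1]$ of positive length, define
$$\mathrm{def}^J_L(\mathcal H)=\sup_{P,\;\mu:\mathcal X\to J}\ \inf_{h\in\mathcal H}\big[\mathrm{Reg}_{\ell_2}(h)+\mathrm{Reg}_L(h)\big].$$
We omit $J$ when $J=[0,1]$. The infimum equals
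$$\mathcal E^*_{\ell_2+L}(\mathcal H)-\mathcal E^*_{\ell_2}(\mathcal H)-\mathcal E^*_L(\mathcal H).\tag{2}$$
If (1) holds for these distributions with $\Gamma$ nondecreasing, then $\mathrm{def}_L(\mathcal H)\le\Gamma(0^+)$. A positive defect therefore rules out every vanishing $\Gamma$. Restricting the domain cannot increase the defect.

## 3 Improper $\mathcal H$-consistency bounds

### 3.1 Bregman losses

For $u\in\theta([0,1])$ and $g\in[0,1]$, let
$$T(u,g)=u+a_-\big(g-\theta^{-1}(u)\big).$$
This is one gradient step on $L$ in the variable $u=\theta(t)$, with $g$ in place of the label. Let $\Theta$ be the smallest convex set of functions that contains $\theta\circ\mathcal H$ and is closed under $u\mapsto T(u,g)$ for every $g\in\mathcal H$. Define the *hull* $\mathcal H^\sharp=\theta^{-1}\circ\Theta$. It contains $\mathcal H$, and minimizing $L$ over it is a convex problem in $u$.

**Theorem 1 (Gap-free bound).** *Let $L$ be a regular Bregman loss and $\mathcal H$ any hypothesis set. For every distribution and every $h\in\mathcal H^\sharp$,*
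$$\mathcal E_{\ell_2}(h)-\mathcal E^*_{\ell_2}(\mathcal H)\le\frac2{a_-}\big(\mathcal E_L(h)-\mathcal E^*_L(\mathcal H^\sharp)\big).$$
*For every sample $S$, we have $\mathfrak R_S(\Theta)\le a_+\mathfrak R_S(\mathcal H)$ and $\mathfrak R_S(\mathcal H^\sharp)\le\frac{a_+}{a_-}\mathfrak R_S(\mathcal H)$.*

Neither symmetry nor realizability is needed. The constant $2/a_-$ is optimal. Indeed, if $\mathcal H$ contains the constants, a linear bound with constant $C$ for any enlargement gives $(t-y)^2\le C\,L(t,y)$ for all $t,y$, and hence $C\ge2/a_-$.

**Corollary 2 (Generalization bound).** *Let $\hat h$ minimize the empirical $L$-error over $\mathcal H^\sharp$ on $n$ i.i.d. examples. With probability at least $1-\delta$,*
$$\mathcal E_{\ell_2}(\hat h)-\mathcal E^*_{\ell_2}(\mathcal H)\le\frac{a_+}{a_-}\left(8\,\mathfrak R_n(\mathcal H)+2\sqrt{\frac{\log(2/\delta)}{2n}}\right).$$

Unlike a bound containing minimizability gaps, this tends to zero for every learnable $\mathcal H$, however misspecified.

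### 3.2 Huber, $\ell_p$ and $\epsilon$-insensitive losses

**Theorem 3.** *Let $L$ be $K$-Lipschitz in the prediction. Suppose that the mean of some finitely supported law $Q$ does not minimize $t\mapsto\mathbb E_QL(t,y)$. Then there is $\kappa>0$, depending only on $L$, with the following property. Let $\mathcal F\supseteq\mathcal H$ both contain the constants, and let $P$ be uniform on a finite set $S$. For some $\mu$, under $(P,\mu)$, every $h\in\mathcal F$ satisfies*
$$\big[\mathcal E_{\ell_2}(h)-\mathcal E^*_{\ell_2}(\mathcal H)\big]+\big[\mathcal E_L(h)-\mathcal E^*_L(\mathcal F)\big]\ge\kappa-2(K+2)\,\mathfrak R_S(\mathcal F).$$

To apply this to $L(t,y)=\psi(t-y)$ with $\psi$ even and convex, take $Q$ supported on $\{0,u+v\}$ with mean $u$. If the mean is a minimizer and $\psi$ is differentiable at $u$ and $v$, then $v\psi'(u)=u\psi'(v)$. So the hypothesis holds unless $\psi'(u)/u$ is constant on $(0,1)$.

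This covers $\ell_p$ for $p\ge1$, $p\ne2$. It also covers the Huber, $\epsilon$-insensitive and squared $\epsilon$-insensitive losses with parameter in $(0,1)$. On an infinite domain, none of them has a vanishing gap-free bound on any learnable $\mathcal F$.

## 4 Proper $\mathcal H$-consistency

Theorem 1 would be a proper bound if $\mathcal H^\sharp=\mathcal H$. This holds for the *isotonic class* $\mathrm{Iso}(\preceq)$ of all functions $\mathcal X\to[0,1]$ that are nondecreasing for a preorder $\preceq$, because $T$ is nondecreasing in both arguments. We now prove a robust converse.

### 4.1 General theorem

**Theorem 4 (Consistency forces expressivity).** *Let $L$ be a regular Bregman loss with strictly monotone curvature. For every $J$ and all $\gamma,\eta>0$ there is $\epsilon=\epsilon(L,J,\gamma,\eta)>0$ such that the following holds on every domain $\mathcal X$.*

*Let $\mathcal H$ contain the constants in $J$ and satisfy $\mathrm{def}^J_L(\mathcal H)\le\epsilon$. Let $f:\mathcal X\to J$ be such that, whenever $f(x)>f(x')$, some $J$-valued $h\in\mathcal H$ has $h(x)>h(x')+\gamma$. Then, for every finitely supported $P$,*
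$$\inf_{h\in\mathcal H}\|h-f\|_{L^2(P)}\le\eta .$$

No convexity, closure property or complexity bound is assumed of $\mathcal H$. The proof, in Appendix B, has four steps.

1. Near-minimizers are nearly unique, since the two losses would break a tie in different ways.
2. By minimax, uniqueness lets a single hypothesis replace a random mixture of hypotheses.
3. A minimizer $h$ with residuals of constant size then stays optimal when the marginal is reweighted by $a(h)$.
4. Repeated reweighting concentrates a hardest marginal on one level set of $f$, where a constant fits exactly.

### 4.2 Losses with monotone curvature

Say that two hypothesis sets are *$\eta$-close* if their Hausdorff distance in $L^2(P)$ is at most $\eta$ for every finitely supported $P$.

**Theorem 5 (Characterization).** *Let $L$ be a regular Bregman loss with strictly monotone curvature. For every $\eta>0$ there is $\epsilon(L,\eta)>0$ such that every $\mathcal H$ that contains the constants and has $\mathrm{def}_L(\mathcal H)\le\epsilon$ is $\eta$-close to an isotonic class. Conversely, a set that is $\eta$-close to an isotonic class has defect at most $C_L\eta$.*

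**Corollary 6.** *Let $L$ be as in Theorem 5.*

*(a) Suppose that $\mathcal H$ contains the constants and that, for all $x\ne x'$, some $h\in\mathcal H$ has $h(x)>h(x')+\gamma$. If $\mathrm{def}_L(\mathcal H)\le\epsilon(L,[0,1],\gamma,\eta)$, then $\mathcal M_{\ell_2}(\mathcal H)\le\eta^2$ for every finitely supported distribution.*

*(b) On $\{0,1\}^d$, let $\mathcal H$ consist of the constants and the functions $x_i$ and $1-x_i$. Then $\mathfrak R_n(\mathcal H^\sharp)\le\frac{a_+}{a_-}\sqrt{2\log(2d+2)/n}$. However, there is $\epsilon_0(L)>0$ such that every $\mathcal F\supseteq\mathcal H$ with $\mathrm{def}_L(\mathcal F)\le\epsilon_0$ has $\mathfrak R_S(\mathcal F)\ge1/4$ on the set $S$ of all $2^d$ points.*

By (a), for such a set the minimizability gap can be dropped from the bound only if it was already small for every finitely supported distribution. Part (b) separates the two notions of consistency. The improper hull generalizes from $O(\log d)$ examples, while a nearly consistent proper enlargement still fits random labels on all $2^d$ points.

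### 4.3 Cross-entropy and other analytic losses

Monotonicity cannot be dropped from Theorem 5. Suppose that $a(t)=a(1-t)$, as for the cross-entropy, and let $G$ be any set of $\pm1$-valued functions closed under negation. On $\{\frac12+rg:g\in G,\ 0\le r\le\frac12\}$, both losses are minimized by maximizing $\mathbb E[g(x)(y-\frac12)]$ and setting $r$ to that maximum. The defect is therefore zero.

A mild richness condition excludes such examples. Say that $\mathcal H$ *contains the stumps* if there are distinct points $x_1,x_2,\dots$ such that, for every $N$, the closure of the restriction of $\mathcal H$ to $(x_1,\dots,x_N)$ contains every vector $(s,\dots,s,t,\dots,t)$ with $s,t\in[0,1]$.

**Theorem 7 (Universal lower bound).** *Let $L$ be a regular Bregman loss whose curvature is strictly monotone near one endpoint of $[0,1]$. This holds whenever $a$ is nonconstant and real-analytic on $[0,1]$. There is $\epsilon_0(L)>0$ such that every learnable $\mathcal H$ containing the stumps has $\mathrm{def}_L(\mathcal H)>\epsilon_0$.*

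The theorem applies, with one constant, to regression trees with any fixed number of leaves (at least two). It also applies to every fixed fully connected ReLU architecture of width at least two, with unrestricted weights and clipped output. For each such model there is a distribution on which every hypothesis with $\mathrm{Reg}_L\le\epsilon_0/2$ has $\mathrm{Reg}_{\ell_2}>\epsilon_0/2$. Making the model larger does not remove this discrepancy.

## 5 Conclusion

For the standard non-quadratic surrogates, the minimizability gap cannot be removed from proper bounds on any learnable hypothesis set containing the stumps. For regular Bregman losses, training on the hull removes it at a constant-factor statistical cost. Our constants $\epsilon$ come from a compactness argument and are not explicit, and we make no claim about the computational cost of optimizing over the hull. Both questions remain open.

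## Appendix A. Proofs for improper bounds

### A.1 Proof of Theorem 1

Since $\theta'\ge a_-$, the number $T(\theta(t),g)$ lies between $\theta(t)$ and $\theta(g)$. So the hull is well defined.

Fix $h\in\mathcal H^\sharp$ and $g\in\mathcal H$, and let $k=\theta^{-1}(T(\theta(h),g))\in\mathcal H^\sharp$. As a function of $u=\theta(t)$, the loss $L(t,y)$ has first derivative $t-y$ and second derivative $1/a(t)\le1/a_-$. Hence, pointwise,
$$L(k,y)-L(h,y)\le a_-(h-y)(g-h)+\frac{a_-}2(g-h)^2=\frac{a_-}2\big[(g-y)^2-(h-y)^2\big].$$
Take expectations, use $\mathcal E_L(k)\ge\mathcal E^*_L(\mathcal H^\sharp)$, and optimize over $g$. This proves the first claim.

Let $\Theta_0=\theta\circ\mathcal H$ and $\Theta_{j+1}=\operatorname{conv}T(\Theta_j,\mathcal H)$. Since $T(\theta(g),g)=\theta(g)$, these sets increase, and their union is $\Theta$. The map $u\mapsto u-a_-\theta^{-1}(u)$ has derivative in $[0,1-a_-/a_+]$. The contraction lemma gives
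$$\mathfrak R_S(\Theta_{j+1})\le\Big(1-\frac{a_-}{a_+}\Big)\mathfrak R_S(\Theta_j)+a_-\mathfrak R_S(\mathcal H).$$
As $\mathfrak R_S(\Theta_0)\le a_+\mathfrak R_S(\mathcal H)$, induction gives the same bound for every $\Theta_j$, and hence for $\Theta$. Finally, $\theta^{-1}$ is $1/a_-$-Lipschitz. ∎

### A.2 Proof of Corollary 2

For a loss class with values in $[0,B]$ and Rademacher complexity $R$, the empirical minimizer has estimation error at most $4R+2B\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$ (Mohri et al., 2018). Here $B\le a_+/2$. Also $R\le\mathfrak R_n(\Theta)\le a_+\mathfrak R_n(\mathcal H)$, because $L$ is $1$-Lipschitz in $u$. Apply Theorem 1. ∎

### A.3 Proof of Theorem 3

Let $\bar y$ be the mean of $Q$, let $t^*$ minimize $\mathbb E_QL(t,y)$, and put $\Lambda=\ell_2+L$. The two expected losses have no common minimizer, so
$$\kappa=\min_t\mathbb E_Q\Lambda(t,y)-\mathbb E_Q\ell_2(\bar y,y)-\mathbb E_QL(t^*,y)>0.$$
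Draw the labels $\mu(x)$, $x\in S$, independently from $Q$. The left side of the claimed inequality is at least
$$Z=\mathcal E^*_\Lambda(\mathcal F)-\mathcal E_{\ell_2}(\bar y)-\mathcal E_L(t^*).$$
Since $\Lambda$ is $(K+2)$-Lipschitz, symmetrization and contraction give
$$\mathbb E_\mu\,\mathcal E^*_\Lambda(\mathcal F)\ge\min_t\mathbb E_Q\Lambda(t,y)-2(K+2)\mathfrak R_S(\mathcal F).$$
Thus $\mathbb E_\mu Z\ge\kappa-2(K+2)\mathfrak R_S(\mathcal F)$, and some $\mu$ attains at least this value. ∎

## Appendix B. Proof of the general theorem

### B.1 Conventions

We work with a sequence of finite sets $S_n$ and compact sets $\mathcal H_n\subseteq[0,1]^{S_n}$ such that $\epsilon_n=\mathrm{def}^J_L(\mathcal H_n)\to0$. We suppress the index $n$. Sets, marginals, labels and hypotheses may depend on $n$, while *fixed* quantities do not.

Limits are taken along a fixed free ultrafilter, so every sequence in a compact space converges. Statements need only hold on a set of indices in the ultrafilter. Unmarked expectations are over $P$.

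A label function is *interior* if its values lie in a fixed compact subset of the interior of $J$. A hypothesis is a *near-minimizer* for $(P,\mu)$ if its $\ell_2$-regret tends to zero. For $J$-valued labels there is always a *common minimizer*, meaning a hypothesis whose two regrets are at most $\epsilon$.

Both $\Lambda=\ell_2$ and $\Lambda=L$ are Lipschitz. Both are affine in the label, up to a term that does not involve the prediction. So for weight functions $w_1,w_2$ of any sign with $w=w_1+w_2>0$,
$$\mathbb E\big[w_1\Lambda(k,\mu_1)+w_2\Lambda(k,\mu_2)\big]=\mathbb E\Big[w\,\Lambda\Big(k,\frac{w_1\mu_1+w_2\mu_2}{w}\Big)\Big]+\text{const},\tag{3}$$
where the constant does not depend on $k$.

### B.2 Uniqueness of near-minimizers

**Lemma 8.** *If $\mu$ is interior and $h$ is a near-minimizer for $(P,\mu)$, then $\mathrm{Reg}_L(h)\to0$.*

*Proof.* Choose $\tau\to0$ with $\mathrm{Reg}_{\ell_2}(h)+\epsilon=o(\tau)$. Let $k$ be a common minimizer for the $J$-valued labels $(1-\tau)\mu+\tau h$. By (3), with regrets measured under $(P,\mu)$,
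$$(1-\tau)\mathrm{Reg}_{\ell_2}(k)+\tau\,\mathbb E(k-h)^2\le(1-\tau)\mathrm{Reg}_{\ell_2}(h)+\epsilon .$$
Hence $\mathbb E(k-h)^2\to0$. Also $\mathrm{Reg}_L(k)\le\epsilon+O(\tau)$. The claim follows because $L$ is Lipschitz. ∎

**Lemma 9.** *If $\mu$ is interior, any two near-minimizers $h,g$ for $(P,\mu)$ satisfy $\mathbb E|h-g|\to0$.*

*Proof.* Let $\Delta$ be the supremum of the fixed numbers $u$ for which some near-minimizers $h,g$ have $\lim P(g-h\ge u)>0$. It suffices to show that $\Delta=0$. Suppose that $\Delta>0$, and fix $\zeta\in(0,\Delta/2)$.

Choose near-minimizers $h,g$ with $\lim P(g-h\ge\Delta-\zeta)>0$. Cover $[0,1]^2$ by finitely many squares of side $\zeta$. This yields fixed $s,t$ with $t-s\ge\Delta-\zeta$, and a set $G$ with $\lim P(G)>0$ on which $|h-s|\le\zeta$ and $|g-t|\le\zeta$.

By the definition of $\Delta$, every near-minimizer $k$ satisfies $g-\Delta-\zeta<k<h+\Delta+\zeta$ outside a set of vanishing probability. Outside that set,
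$$s-3\zeta\le k\le t+3\zeta\quad\text{on }G.\tag{4}$$

Let $b=\int_s^tv\,a(v)\,dv\big/\int_s^ta(v)\,dv$. For any $y$,
$$\ell_2(t,y)-\ell_2(s,y)=2(t-s)\big(\tfrac{s+t}2-y\big),\qquad L(t,y)-L(s,y)=(\theta(t)-\theta(s))(b-y).$$
Since $a$ is strictly monotone, $b\ne(s+t)/2$. Take $y$ halfway between these two numbers, so that the two differences have opposite signs. By compactness of $\{t-s\ge\Delta/2\}$, both have absolute value at least some $\kappa>0$ that does not depend on $\zeta$. Therefore
$$\max_{v\in\{s,t\}}\ell_2(v,y)+\max_{v\in\{s,t\}}L(v,y)\ge\max_{v\in\{s,t\}}(\ell_2+L)(v,y)+\kappa.\tag{5}$$

By Lemma 8, we can choose $\tau\to0$ so that $\epsilon$ and both regrets of $h$ and of $g$ are $o(\tau)$. Consider the objectives
$$k\mapsto\mathbb E\big[\Lambda(k,\mu)-\tau1_G\Lambda(k,y)\big],\qquad\Lambda\in\{\ell_2,L\}.$$
By (3), these are the two errors under a single distribution, up to additive constants and a factor in $(0,1]$. Its labels are $J$-valued because $\mu$ is interior. Let $k$ be a common minimizer for it. For both losses and for $f\in\{h,g\}$,
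$$\mathrm{Reg}_\Lambda(k)+\tau\,\mathbb E[1_G\Lambda(f,y)]\le\tau\,\mathbb E[1_G\Lambda(k,y)]+o(\tau).$$
In particular $k$ is a near-minimizer for $(P,\mu)$, so it satisfies (4). Dividing by $\tau P(G)$ also gives
$$\lim\mathbb E[\Lambda(k,y)\mid G]\ge\max_{v\in\{s,t\}}\Lambda(v,y)-O(\zeta).$$

On the other hand, $(\ell_2+L)(\cdot,y)$ first decreases and then increases. So (4) gives
$$\lim\mathbb E[(\ell_2+L)(k,y)\mid G]\le\max_{v\in\{s,t\}}(\ell_2+L)(v,y)+O(\zeta).$$
Together with (5), these imply $\kappa\le O(\zeta)$, where the implied constant depends only on $L$. This is false for small $\zeta$. ∎

Taking a farthest pair for each $n$ shows that the set of exact $\ell_2$-minimizers has $L^1(P)$-diameter tending to zero.

### B.3 Replacing a mixture by one hypothesis

The next lemma adapts the classical principle that unique nearest points force convexity (see Asplund, 1969).

**Lemma 10.** *Let $\mu_1,\mu_2$ be interior, let $\rho$ be a probability measure on $\mathcal H$, and put*
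$$q_i(k)=(k-\mu_i)^2-\mathbb E_{g\sim\rho}(g-\mu_i)^2 .$$
*For every $P$ there is $k\in\mathcal H$ with $\mathbb E[q_1(k)_++q_2(k)_+]\to0$.*

*Proof.* Fix $W>1$. One player chooses $w_1,w_2\in[1,W]^S$ to maximize $\mathbb E[w_1q_1(k)+w_2q_2(k)]$. The other draws $k$ from a probability measure on $\mathcal H$ to minimize it. The game is bilinear on compact convex sets, so it has a saddle point $(w^*,\rho^*)$. Playing $\rho$ always gives payoff zero, so $\rho^*$ has payoff at most zero against every $w$.

By (3), $\rho^*$ is supported on $\ell_2$-minimizers for interior labels and a marginal whose density with respect to $P$ lies in $[1/W,W]$. By Lemma 9, this support has $L^1(P)$-diameter tending to zero. Any $k$ in it therefore has payoff at most $o(1)$, uniformly in $w$.

Take $w_i=W$ where $q_i(k)>0$, and $w_i=1$ elsewhere. Since $q_i\ge-1$,
$$\mathbb E[q_1(k)_++q_2(k)_+]\le2/W+o(1).$$
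The hypothesis minimizing the left side satisfies this for every fixed $W$. ∎

### B.4 Reweighting by the curvature

**Lemma 11.** *Fix $e>0$. Let $h\in\mathcal H$ satisfy $|h-\mu|=e$ everywhere, with $\mu$ and $(h+\mu)/2$ interior. If $h$ is a near-minimizer for $(P,\mu)$, then it is one for $(P',\mu)$, where $P'\propto a(h)P$.*

*Proof.* Let $g$ minimize the squared error under $(P',\mu)$, and put $u=(g-\mu)^2-e^2$. The regret of $h$ under $(P',\mu)$ is $-\mathbb E[a(h)u]/\mathbb E[a(h)]$. So we must show that $\lim\mathbb E[a(h)u]\ge0$.

Fix a small $\tau>0$. Apply Lemma 10 with $\rho=(1-\tau)\delta_h+\tau\delta_g$ and the labels $\mu$ and $(h+\mu)/2$. This gives $k\in\mathcal H$ such that, outside a set of vanishing probability,
$$(k-\mu)^2\le e^2+\tau u+\tau^2,\qquad\Big(k-\frac{h+\mu}2\Big)^2\le\frac{e^2}4+2\tau .$$
We claim that, at every such point,
$$L(k,\mu)\le L(h,\mu)+\frac\tau2a(h)u+o(\tau),\tag{6}$$
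where $o(\tau)$ refers to $\tau\to0$ and is uniform in the point and in $n$.

If $k$ and $h$ lie on opposite sides of $\mu$, the second inequality gives $|k-\mu|\le2\tau/e$. Then $L(k,\mu)=O(\tau^2)$ while $L(h,\mu)\ge a_-e^2/2$, so (6) holds for small $\tau$.

On the side of $\mu$ containing $h$, the loss $L(t,\mu)$ is an increasing function of $(t-\mu)^2$, with derivative $a(t)/2$. Here we extend $a$ continuously by constants outside $[0,1]$. The first inequality and the uniform continuity of $a$ then give (6).

By Lemma 8, $\lim\mathbb E[L(k,\mu)-L(h,\mu)]\ge0$. Average (6), take the limit in $n$, divide by $\tau$, and let $\tau\to0$. ∎

### B.5 A gap in the approximation error

From now on, $\mathcal H$ contains the constants in $J$. Define
$$d_S(\mu)=\max_{P\text{ on }S}\ \min_{h\in\mathcal H}\|h-\mu\|_{L^2(P)} .$$
This is $1$-Lipschitz in $\mu$ for the supremum norm. Call $\mu:S\to J$ *$\omega$-separated* if its values are at distance at least $\omega$ from the endpoints of $J$ and distinct values differ by at least $4\omega$.

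**Lemma 12.** *If $\mu$ is $\omega$-separated for a fixed $\omega>0$, then $\lim d_S(\mu)\notin(0,2\omega)$.*

*Proof.* Suppose that $e=\lim d_S(\mu)\in(0,2\omega)$. Take a saddle point $(P,\rho)$ of $\mathbb E_P\mathbb E_{k\sim\rho}(k-\mu)^2$. Then $\rho$ is supported on $\ell_2$-minimizers for $(P,\mu)$, and $\mathbb E_{k\sim\rho}(k(x)-\mu(x))^2=d_S(\mu)^2$ for every $x$ in the support of $P$. Pick $h$ in the support of $\rho$. Lemma 9 gives
$$\mathbb E\,\big|(h-\mu)^2-e^2\big|\to0 .$$

Let $A_1,\dots,A_p$ be the level sets of $\mu$, in increasing order of value. Their number is bounded, so we may take it to be fixed. We make three changes.

1. Delete a set of vanishing probability, so that $|h-\mu|\to e$ uniformly.
2. Delete each $A_i$ with $\lim P(A_i)=0$, and renormalize $P$.
3. Move $\mu$ by $o(1)$ uniformly, so that $|h-\mu|=e$ exactly.

Every expected loss changes by $o(1)$, so $h$ is still a near-minimizer. Since $e/2<\omega$, both $\mu$ and $(h+\mu)/2$ are interior. Applying Lemma 11 repeatedly, $h$ is a near-minimizer for $(P_j,\mu)$, where $P_j\propto a(h)^jP$, for every fixed $j$. On each $A_i$ a constant fits $\mu$ up to $o(1)$. Comparing $h$ with that constant gives
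$$e^2\le\lim P_j(S\setminus A_i)\qquad\text{for every remaining }A_i.\tag{7}$$

The values of $h$ on the sets $A_i$ are ordered as those of $\mu$, with gaps of at least $4\omega-2e-o(1)$. The curvature is continuous, positive and strictly monotone. So the first or the last remaining set, call it $A$, satisfies $a(h(x))\ge\lambda\,a(h(x'))$ for all $x\in A$ and $x'\notin A$, with $\lambda>1$ fixed. Hence $\lim P_j(S\setminus A)\le\lambda^{-j}/\lim P(A)$. This contradicts (7) for large $j$. ∎

### B.6 The exact finite case

**Lemma 13.** *Let $S$ be finite, and let $\mathcal H$ be compact, contain the constants in $J$, and have $\mathrm{def}^J_L(\mathcal H)=0$. Let $\mu:S\to J$ be such that, whenever $\mu(x)>\mu(x')$, some $J$-valued $h\in\mathcal H$ has $h(x)>h(x')$. Then $\mu\in\mathcal H$.*

*Proof.* We apply the preceding lemmas to the constant sequence $\mathcal H$. Let $c$ be the midpoint of $J$ and $|J|$ its length.

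*Step 1: if $f\in\mathcal H$ is $J$-valued and $u:J\to J$ is nondecreasing, then $u\circ f\in\mathcal H$.* Since $\mathcal H$ is closed, we may assume that $u$ is strictly increasing with interior values. Let $f_0=(1-\tau)f+\tau c$ and $\omega=\tau|J|/2$. For small $\tau$, every function on the segment from $f_0$ to $u\circ f$ is $\omega$-separated. By Lemma 12, the continuous function $d_S$ avoids $(0,2\omega)$ on this segment. As $d_S(f_0)\le\omega$, it vanishes on the whole segment.

*Step 2.* Let $\mathcal U$ be the family of sets $U$ such that $c+\beta1_U\in\mathcal H$ for all $\beta\in[0,|J|/2]$. By Step 1, it contains the upper level sets of every $J$-valued hypothesis.

Take $U_1,\dots,U_p\in\mathcal U$, and put $N=\sum_i1_{U_i}$, $r=|J|/8$ and $\beta=r/p$. The uniform mixture of the functions $c+\beta1_{U_i}$ has mean $z=c+\beta N/p$ and pointwise variance at most $\beta^2/4$. Apply Lemma 10 with the labels $z\pm r$ and uniform $P$. By compactness, some $k\in\mathcal H$ satisfies $(k-z\mp r)^2\le r^2+\beta^2/4$ everywhere, for both signs. Hence
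$$|k-z|\le\frac{\beta^2}{8r}=\frac{\beta}{8p}.$$
So $k$ is $J$-valued and $N$ is a nondecreasing function of $k$. By Step 1, every $J$-valued nondecreasing function of $N$ lies in $\mathcal H$.

*Step 3.* With $p=2$, Step 2 shows that $\mathcal U$ is closed under unions and intersections. Let $U$ be an upper level set of $\mu$. For $x\in U$ and $x'\notin U$, the assumption provides $U_{x,x'}\in\mathcal U$ containing $x$ but not $x'$. Thus $U=\bigcup_{x\in U}\bigcap_{x'\notin U}U_{x,x'}\in\mathcal U$. Applying Step 2 to all the upper level sets of $\mu$ gives $\mu\in\mathcal H$. ∎

### B.7 Proof of Theorem 4

Fix a nondecreasing map from $J$ onto a finite subset of its interior that moves no point by more than $\eta/2$. Composing it with $f$ gives a function $\mu$ that satisfies the same assumption as $f$ and is $\omega$-separated for a fixed $\omega$.

If the theorem fails, restricting the counterexamples to finite sets and taking closures gives a sequence as in B.1 with $d_S(\mu)>\eta/2$. Fix $0<e<\min\{\eta/2,2\omega\}$, and shrink each $S$ to an inclusion-minimal set with $d_S(\mu)>e$. Then $|S|\ge2$, since a constant fits any single point. Every marginal has a point of mass at most $1/|S|$. Removing that point and using minimality gives
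$$e^2<d_S(\mu)^2\le e^2+1/|S| .$$

If $|S|\to\infty$, then $\lim d_S(\mu)=e$, which contradicts Lemma 12.

Otherwise $S$ and $\mu$ may be taken to be fixed. The sets $\mathcal H_n$ then converge in the Hausdorff metric to a compact set with zero defect and $d_S(\mu)\ge e$. This limit satisfies the assumptions of Lemma 13, because the margin $\gamma$ is fixed. So it contains $\mu$, a contradiction. ∎

## Appendix C. Proofs for losses with monotone curvature

### C.1 Proof of Theorem 5

We may assume that $\eta\le1/5$. Take $\epsilon$ from Theorem 4 with $J=[0,1]$ and $\gamma=\eta$. Let $D(x,x')=\sup_{h\in\mathcal H}(h(x)-h(x'))$, and write $x\preceq x'$ when $D(x,x')\le\eta$.

If $D(x,x')>\eta$, apply Theorem 4 on $\{x,x'\}$ with uniform $P$, $f(x)=1$ and $f(x')=0$. This gives $D(x,x')\ge1-2\eta>2\eta$. Since $D$ satisfies the triangle inequality, $\preceq$ is transitive.

Each $h\in\mathcal H$ is uniformly within $\eta$ of the isotonic function $x\mapsto\sup_{x'\preceq x}h(x')$. If $f$ is isotonic and $f(x)>f(x')$, then $D(x,x')>\eta$, so Theorem 4 applies to $f$. Thus $\mathcal H$ and $\mathrm{Iso}(\preceq)$ are $\eta$-close.

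For the converse, isotonic classes have zero defect by Theorem 1. Passing to an $\eta$-close set changes each term of (2) by $O(\eta)$. ∎

### C.2 Proof of Corollary 6

In (a), every $f$ satisfies the assumption of Theorem 4. Take $f$ to be the regression function.

In (b), $\mathcal H$ lies in the convex hull of $2d+2$ functions bounded by one. Massart's lemma gives $\mathfrak R_n(\mathcal H)\le\sqrt{2\log(2d+2)/n}$, and Theorem 1 gives the first claim.

For the second, apply Theorem 4 to $\mathcal F$ with $\gamma=1/2$ and $\eta=1/4$. For every sign vector $\sigma$, the function $(1+\sigma)/2$ is within $1/4$ of $\mathcal F$ under the uniform marginal. Hence $\mathfrak R_S(\mathcal F)\ge1/2-1/4$. ∎

## Appendix D. Proof of Theorem 7

We use Ramsey's theorem, in the manner of Brunel and Sucheston (1974), to pass to a set in which any prediction can be replaced by a neighboring one. This lets us confine the predictions to an interval on which $a$ is monotone.

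*Step 1: a homogeneous limit.* The nonempty compact subsets of $[0,1]^N$ form a compact space in the Hausdorff metric. Color each increasing $N$-tuple of the points $x_i$ by the cell, in a fine finite partition of this space, that contains the closed restriction of $\mathcal H$ to the tuple.

By the infinite Ramsey theorem and a diagonal argument, there is a subsequence along which these restrictions converge, for every $N$, as the first index of the tuple grows. Call the limit $\mathcal W_N$. It contains the stumps and satisfies $\mathrm{def}_L(\mathcal W_N)\le\mathrm{def}_L(\mathcal H)$. Deleting a coordinate maps $\mathcal W_{N+1}$ into $\mathcal W_N$.

*Step 2: repeatable coordinates.* Let $v^{(K)}$ be the vector obtained from $v$ by repeating each coordinate $K$ times. Put
$$\mathcal V_N=\{v\in[0,1]^N:\ v^{(K)}\in\mathcal W_{NK}\text{ for all }K\}\subseteq\mathcal W_N .$$
This compact set contains the stumps. It is closed under $v\mapsto v\circ\pi$ for every nondecreasing map $\pi$ of $\{1,\dots,N\}$ into itself, since $(v\circ\pi)^{(K)}$ is a subsequence of $v^{(NK)}$.

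We claim that $\mathrm{def}_L(\mathcal V_N)\le\mathrm{def}_L(\mathcal H)$. Given $(P,\mu)$ on $N$ points, spread each point evenly over a block of $K$ points. By (2), it suffices to show that $\mathcal E^*_\Lambda(\mathcal W_{NK})\to\mathcal E^*_\Lambda(\mathcal V_N)$ for $\Lambda\in\{\ell_2,L,\ell_2+L\}$. By definition, $\mathcal E^*_\Lambda(\mathcal W_{NK})\le\mathcal E^*_\Lambda(\mathcal V_N)$.

For the other direction, fix $\delta>0$ and take a minimizer in $\mathcal W_{NK}$. By Markov's inequality, in each block a fraction at least $\delta/(\delta+\max\Lambda)$ of the coordinates have loss at most the block average plus $\delta$. Of these, $\Omega(\sqrt K)$ have values in a common interval of length $K^{-1/2}$. Select one such value from each block to form $v^K\in[0,1]^N$. Every limit point of the sequence $(v^K)$ lies in $\mathcal V_N$. Hence $\mathcal E^*_\Lambda(\mathcal V_N)\le\liminf_K\mathcal E^*_\Lambda(\mathcal W_{NK})+\delta$, which proves the claim.

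*Step 3: confinement.* By reflection, assume that $a$ is strictly monotone on $[0,r]$. Choose $r'\in(0,r)$ so that $\Lambda(0,y)\le\Lambda(r,y)$ for both losses and all $y\in J=[0,r']$. For such labels, every prediction in $[0,r]$ is at least as good as every prediction above $r$.

Given $v\in\mathcal V_N$, replace each coordinate above $r$ by the nearest preceding coordinate that is at most $r$, or by the first such coordinate if none precedes it. This is composition with a nondecreasing map. If all coordinates exceed $r$, use the constant $0$ instead. The result lies in $\mathcal V'_N=\mathcal V_N\cap[0,r]^N$ and is pointwise no worse for either loss. By (2),
$$\mathrm{def}^J_L(\mathcal V'_N)\le\mathrm{def}_L(\mathcal H).$$

*Step 4.* Theorem 4 applies on the range $[0,r]$ after rescaling, which multiplies the defect by at most $r^{-2}$. The stumps with values $0$ and $r'$ order every pair of coordinates in both ways, so every $J$-valued $f$ satisfies its assumption with $\gamma=r'/2$. Take $\eta=r'/4$.

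We obtain $\epsilon_0>0$, depending only on $L$, with the following property. If $\mathrm{def}_L(\mathcal H)\le\epsilon_0$, then for every $N$, each vector in $\{0,r'\}^N$ is within $r'/4$ of $\mathcal V'_N$ under the uniform marginal. As in C.2, the Rademacher complexity of $\mathcal V'_N\subseteq\mathcal W_N$ is then at least $r'/4$. Since $\mathcal W_N$ is a limit of restrictions of $\mathcal H$, we get $\sup_{|S|=N}\mathfrak R_S(\mathcal H)\ge r'/4$ for every $N$. So $\mathcal H$ is not learnable. ∎
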